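# One Price per Order: Tight Approximation Thresholds for Fair Double Sided Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A double sided auction usually either executes all trades at one price or lets each trade have its own price. In the second case, a multiple quantity order may be executed in pieces at different prices. We study the intermediate rule that each order is executed at a single price, and ask how much volume can be traded under it while respecting price-time priority (fairness). We give a mechanism that trades at least $5/9$ of the optimum on $n$ orders using $O(n\log n)$ arithmetic operations, and a pseudo-polynomial mechanism that trades at least $2/3$. Unless P = NP, the constant $5/9$ is best possible in polynomial time and the constant $2/3$ is best possible in pseudo-polynomial time. Without fairness, the problem is strongly NP-hard but has a polynomial-time approximation scheme.

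**Keywords:** Double Sided Auction, Fairness, Financial Markets, Approximation Algorithms

## 1 Introduction

An exchange that runs a double sided auction must decide who trades and at what price. Natarajan, Sarswat and Singh [13] analyzed two pricing rules for orders of multiple quantities: a common price for all trades, and an unrestricted price for each trade. They showed that a greedy procedure maximizes the traded volume under either rule, and that fairness costs no volume.

Multiple quantity orders admit a third rule. Different orders may receive different prices, but all units of one order must trade at the same price. We call such a matching *locally uniform*. These are exactly the outcomes obtained by dividing the orders, without splitting any, among several uniform price auctions. For single unit orders the rule imposes no restriction.

In this paper, we ask how large a fair and locally uniform matching can be found efficiently. We determine the best approximation ratio both in polynomial and in pseudo-polynomial time, assuming P ≠ NP. We also show that the obstacle to better ratios is fairness.

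The paper is organized as follows. Section 2 gives the background and Section 3 lists our contributions. Section 4 contains the definitions. Section 5 characterizes the volumes of fair and locally uniform matchings, and Section 6 derives guarantees for matchings with few prices. Section 7 describes the two mechanisms and Section 8 proves that their ratios are optimal. Section 9 treats matchings that need not be fair. Section 10 discusses related work and future directions.

## 2 Background

Buyers submit *bids* and sellers submit *asks*. Each of these *orders* has a limit price, a quantity and a timestamp, and may be partially executed. A bid is more *competitive* than another if its limit is higher, and an ask is more competitive than another if its limit is lower. Ties go to the earlier order. We consider the following properties of a matching.

- **Individual-rational:** Each trade price lies between the limits of the two orders involved.
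- **Fair:** If an order trades, then every more competitive order on its side is fully traded.
- **Uniform:** All trades have the same price.
- **Locally uniform:** Any two trades that involve a common order have the same price.

The $\mathsf{UM}$ procedure of [13] outputs a fair matching of the largest volume among individual-rational uniform matchings. It needs $O(n\log n)$ operations [8]. The $\mathsf{Fair}$ procedure of [13] makes any matching fair without changing its volume. No analogue of $\mathsf{Fair}$ exists for locally uniform matchings.

**Example 1.** Take a large ask with limit 1 and a large bid with limit 2, each of quantity $N+1$. Add a small bid with limit 1 and a small ask with limit 2, each of quantity $N$. Trading $N$ units at price 1 and $N$ units at price 2 is locally uniform, with volume $2N$.

A matching of volume more than $N+1$ must involve both small orders. The large ask then trades at price 1 and the large bid at price 2. Under local uniformity they cannot trade with each other, so neither is fully traded. Hence a fair and locally uniform matching has volume at most $N+1$.

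## 3 Our Contributions

Let $F$ be the largest volume of a fair, individual-rational and locally uniform matching. The $\mathsf{UM}$ procedure guarantees $F/2$, and no more in the worst case. Our results are as follows.

- **Combinatorial result:** One, two, three and four prices always suffice for a fair and locally uniform matching of volume at least $\frac12F$, $\frac59F$, $\frac35F$ and $\frac23F$, respectively (Theorem 8). Each constant is tight, and no fixed number of prices guarantees a constant above $\frac23$ (Theorem 19).
- **Polynomial-time threshold:** Volume $\frac59F$ can be achieved with $O(n\log n)$ arithmetic operations (Theorem 12). For every fixed $\varepsilon>0$, achieving $(\frac59+\varepsilon)F$ is NP-hard when quantities are written in binary, even with six distinct limit prices (Theorem 14).
- **Pseudo-polynomial threshold:** Volume $\frac23F$ can be achieved in pseudo-polynomial time (Theorem 13). Achieving $(\frac23+\varepsilon)F$ is NP-hard even when quantities are written in unary (Theorem 14).
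- **The role of fairness:** Without fairness, the problem is strongly NP-hard and has a polynomial-time approximation scheme. Imposing fairness reduces the optimum by a factor of at most 2, and this factor is tight (Theorem 21).

The proofs are conventional ones and have not been checked in a proof assistant.

## 4 Modeling Locally Uniform Matchings

We fix a set $B$ of bids and a set $A$ of asks, with $n$ orders in total and distinct timestamps. An order $\omega$ has a limit $p_\omega\in\{0,1,2,\dots\}$ and a positive integer quantity $q_\omega$. For a set $Z$ of orders, which may contain both bids and asks, $Q(Z)$ is the sum of their quantities.

**Definition 2 (Matching).** A transaction consists of a bid $b$, an ask $a$, a positive integer quantity and an integer price $p$ with $p_a\le p\le p_b$. A matching is a list of transactions in which each order $\omega$ trades at most $q_\omega$ units. Its volume is the total quantity of its transactions.

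Thus all our matchings are individual-rational.

**Definition 3 (Blocks).** The transactions of a matching that have a given price form a *block*. The matching is locally uniform if no order occurs in two blocks.

We write $U$, $F$ and $L$ for the largest volume of a uniform matching, a fair and locally uniform matching, and a locally uniform matching, respectively. We write $F_k$ for the largest volume of a fair and locally uniform matching with at most $k$ prices. By the correctness of $\mathsf{UM}$,
$$U=F_1\le F_2\le\dots\le F\le L.$$

The *supply* $S(p)$ is the total quantity of the asks with limit at most $p$. The *demand* $D(p)$ is the total quantity of the bids with limit at least $p$.

We use two observations without further comment. First, suppose we allot quantities to some asks with limit at most $p$ and some bids with limit at least $p$, with equal totals on the two sides. Then greedy pairing executes this allotment at price $p$. Second, the price of a block can be lowered to the largest limit of its asks. So when searching for a matching, it suffices to consider prices that occur as limits.

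**Lemma 4.** We have $U=\max_p\min\{S(p),D(p)\}$, and every matching has volume at most $2U$.

*Proof.* The formula, which appears in [14], follows from the first observation. Given a matching of volume $W>0$, let $p$ be a median of the prices of its $W$ units. Then $S(p)\ge W/2$ and $D(p)\ge W/2$. □

If $U=0$, nothing can be traded. We assume $U>0$ from now on.

## 5 Fairness and Certificates

The uniqueness theorem of [13] says that the volume of a fair matching determines the traded quantity of each order. We use it in the following explicit form.

**Definition 5 (Fill).** Let $V$ be an integer with $0<V\le\min\{Q(A),Q(B)\}$. The *$V$-fill* allots $V$ units on each side, serving the orders in decreasing order of competitiveness. Let $\ell(V)$ be the limit of the last bid served and $h(V)$ the limit of the last ask served.

*Description.* A matching of volume $V$ is fair exactly when its traded quantities form the $V$-fill. Bids with limit above $\ell(V)$ and asks with limit below $h(V)$ are fully served. Moreover,
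$$D(p)\ge V\iff p\le \ell(V),\qquad S(p)\ge V\iff p\ge h(V).\tag{1}$$
By (1) and Lemma 4, $\ell(V)<h(V)$ holds exactly when $V>U$.

The *reach* of an order is the total quantity with which it is matchable. That is, an ask $a$ has reach $D(p_a)$ and a bid $b$ has reach $S(p_b)$.

A *closed block* at price $p$ consists of a nonempty set of asks with limits at most $p$ and a set of bids with limits at least $p$, where the two sets have the same total quantity. This common total is its volume.

**Definition 6 (Certificate).** Let $0<V\le\min\{Q(A),Q(B)\}$. A certificate for $V$ consists of a set $Z$ of orders and some closed blocks, all pairwise disjoint, such that

1. every order in $Z$ has reach at least $V$, and
2. $V$ equals $Q(Z)$ plus the total volume of the closed blocks.

**Theorem 7.** Let $U<V\le\min\{Q(A),Q(B)\}$ and $c\ge0$. There is a fair and locally uniform matching of volume $V$ with at most $c+2$ prices if and only if $V$ has a certificate with at most $c$ closed blocks. The closed blocks can be taken to have prices strictly between $\ell(V)$ and $h(V)$, and in particular positive prices.

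*Proof.* Write $\ell=\ell(V)$ and $h=h(V)$, so that $\ell<h$.

Suppose the matching is given. The last bid served trades at a price at most $\ell$, and the last ask served trades at a price at least $h$. So at most $c$ blocks have prices strictly between $\ell$ and $h$. All orders of these blocks are fully traded, so these blocks are closed.

Let $Z$ consist of the asks of the blocks priced at most $\ell$ and the bids of the blocks priced at least $h$. These orders are fully traded because $\ell<h$, and they have reach at least $V$ by (1). The volume of each block has now been counted exactly once, so we have a certificate.

Conversely, suppose a certificate is given. If a closed block has price at most $\ell$, move its asks into $Z$ and discard its bids. If it has price at least $h$, move its bids into $Z$ and discard its asks. By (1), we still have a certificate for $V$.

The asks in $Z$ have limits at most $\ell$ and the bids in $Z$ have limits at least $h$. Therefore every order in the certificate is fully served by the $V$-fill. We execute the fill in three steps.

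1. Execute each closed block at its own price.
2. The bids outside the certificate are allotted $Q(Z\cap A)$ units in total, and those served have limits at least $\ell$. Trade these units with $Z\cap A$ at price $\ell$.
3. Symmetrically, trade the units allotted to asks outside the certificate with $Z\cap B$ at price $h$.

Each order trades at one price, and the matching is fair because it executes the $V$-fill. □

*Remark.* Once the orders are sorted, this construction takes $O(n)$ operations. A certificate with $c$ closed blocks implies $F_{c+2}\ge V$ also when $V\le U$, since $F_1=U$.

## 6 Fair Matchings with Few Prices

The main result of this section is the following.

**Theorem 8.** For all $B$ and $A$,
$$F_1\ge\tfrac12F,\qquad F_2\ge\tfrac59F,\qquad F_3\ge\tfrac35F,\qquad F_4\ge\tfrac23F.$$

We build certificates from an optimal matching. Fix a fair and locally uniform matching of volume $F$, whose blocks have prices $p_1<\dots<p_m$ and volumes $v_1,\dots,v_m$. Let $\theta>0$ satisfy $U<F-\theta$.

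Call block $i$ *left* if $v_1+\dots+v_{i-1}\le\theta$, and *right* if $v_{i+1}+\dots+v_m\le\theta$. In either case the block is *outer*, and the sum in question is its *offset*. The *core* of a left block is its set of asks, and the core of a right block is its set of bids. We list the blocks of each side by increasing offset, and "prefix" and "last" refer to this order.

**Lemma 9.**

(a) No block is both left and right. The blocks of each side have total volume more than $\theta$.

(b) The orders in the core of a block with offset $o$ are fully traded and have reach at least $F-o$.

(c) Suppose a set of outer blocks has total volume $V$, and all but at most $c$ of its blocks have offset at most $F-V$. Then $F_{c+2}\ge V$.

*Proof.* Let block $i$ be left, with offset $o$. Then $D(p_i)\ge F-o>U$, so Lemma 4 gives $S(p_i)\le U<F-\theta$. A right block would have $S(p_i)\ge F-\theta$, so block $i$ is not right. By (1) we also get $p_i<h(F)$. Hence its asks are fully traded, and their reach is at least $D(p_i)\ge F-o$. Right blocks are symmetric. The claim about total volumes follows from the definition and $F>\theta$. This proves (a) and (b).

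For (c), we first note that each outer block either is closed or has a core whose orders all have reach at least $F$. For a left block, the first alternative holds if $p_i>\ell(F)$, and the second holds otherwise.

Now consider the given set. Keep as closed blocks those members that are closed and have offset above $F-V$. Put the cores of all other members into $Z$. By (b) and the preceding paragraph, this is a certificate for $V$ with at most $c$ closed blocks. □

For two prices we need a stronger statement, which also drives the mechanism in Section 7.

**Lemma 10.** If $U<\frac59F$, then there are a number $C\in[\frac23F,F]$ and a set $Z$ of orders, each of reach at least $C$, such that $\frac59F\le Q(Z)\le C$.

We derive the theorem first and prove Lemma 10 afterwards.

*Proof of Theorem 8.* The bound on $F_1$ follows from Lemma 4. For each other bound we may assume that $U$ is below the claimed value. The bound on $F_2$ then follows from Lemma 10, because $Z$ is a certificate for $Q(Z)$ with no closed blocks.

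*Three prices.* Measure volume in units in which $F=5$, and take $\theta=2$. Let the last left block have offset $s$ and volume $z$. Let the last right block have offset $t$ and volume $y$. Then $s,t\le2$, $s+z>2$ and $t+y>2$. By symmetry, assume $s\le t$.

If $t<1$, take all left blocks and the last right block. Their volume is $V=s+z+y>4-t>3$. Their largest offset is $t$, and $V+t\le5$. Lemma 9(c) applies with $c=0$.

If $t\ge1$, consider the sets that consist of the last left block and a proper, possibly empty, prefix of each side. One of these sets has volume $s+z+t>3$. Among those with volume at least 3, choose one with the fewest blocks, and let $V$ be its volume.

Suppose one of its two prefixes, of volume $x\le2$, ends in a block with offset $o>5-V$. Removing this block leaves volume $V-(x-o)>5-x\ge3$, contrary to our choice. So only the last left block can have offset above $5-V$, and Lemma 9(c) applies with $c=1$.

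*Four prices.* Use units in which $F=3$, and take $\theta=1$. The outer blocks have total volume more than 2. Choose an inclusion-minimal set of them with volume at least 2, say $V=2+e$. By minimality, each chosen block has volume more than $e$. Hence the offsets of two chosen blocks on the same side differ by more than $e$. All offsets are at most 1, so each side has at most one chosen block with offset above $1-e=3-V$. Lemma 9(c) applies with $c=2$. □

*Proof of Lemma 10.* Use units in which $F=9$, and take $\theta=4$. Call a set of outer blocks *good* if its volume $V$ and its largest offset $o$ satisfy
$$V\ge5,\qquad o\le3,\qquad V+o\le9.$$
Given a good set, let $Z$ be the union of its cores and let $C=9-o$. By Lemma 9(b), these have the required properties. Suppose, for a contradiction, that no set is good. We examine four sets.

*First set.* Grow a prefix on each side, always extending one of smaller volume, until their total volume is at least 5. This is possible because each side has volume more than 4.

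Just before the final step, let the prefixes be $P$ and $P'$, with volumes $s\le t$, where $P$ is the one extended. Then $s+t<5$. Let the final block be $\zeta$, with volume $z$ and offset $s$. The offset of each added block is the smaller of the two prefix volumes at that moment, so the largest offset is $s<3$. Since $P\cup P'\cup\{\zeta\}$ is not good,
$$2s+t+z>9.\tag{2}$$

*Second set.* The set $P'\cup\{\zeta\}$ has volume $t+z$ and largest offset $s$, and $t+z+s\le9$. Since it is not good, $t+z<5$. With (2), this gives $s>2$.

*Third set.* Start from $P\cup P'$ and extend only $P'$ until the total volume is at least 5. This is possible because $s+4>5$. Let the final block be $\xi$, with volume $y$ and offset $t'\ge t$. Then $s+t'<5$, so $t'<3$. This set has volume $s+t'+y$ and largest offset $t'$. Since it is not good,
$$s+2t'+y>9.\tag{3}$$

*Fourth set.* The set $P\cup\{\zeta,\xi\}$ has volume $V=s+z+y$ and largest offset $t'<3$. The two sides are disjoint, so $V+t'=(s+z)+(t'+y)\le9$. By (2) and (3),
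$$V>18-2s-t-2t'\ \ge\ 18-2(s+t')-t'\ >\ 18-10-3=5.$$
So this set is good, a contradiction. □

## 7 Two Matching Mechanisms

### 7.1 A Polynomial-Time Mechanism

By Theorem 7, a matching with two prices comes from a set of orders whose total quantity does not exceed the reach of any member. Finding the best such set is a subset sum problem. Lemma 10 leaves a gap of at least $F/9$ between $\frac59F$ and $C$, so a coarse table of subset sums is enough. We thin the table by keeping the extreme sums in each interval, a technique of Kellerer et al. [12] (see also [3]).

**Definition 11 (Two Price Matching, $\mathsf{TM}$).** Let $\eta=U/9$. For a finite set of numbers, $\mathsf{Trim}$ keeps only the least and the greatest element in each cell $[j\eta,(j+1)\eta)$, $j\in\mathbb Z$.

1. Sort the orders as $\omega_1,\dots,\omega_n$ by nonincreasing reach.
2. Let $\Lambda_0=\{0\}$, and for $i=1,\dots,n$ let
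$$\Lambda_i=\mathsf{Trim}\Big(\big(\Lambda_{i-1}\cup(\Lambda_{i-1}+q_{\omega_i})\big)\cap[0,2U]\Big).$$
3. Find the largest $V$ such that, for some $i\ge1$, $V\in\Lambda_i$ and $V$ is at most the reach of $\omega_i$.
4. If $V\le U$, output $\mathsf{UM}(B,A)$. Otherwise, follow back pointers to a set $Z\subseteq\{\omega_1,\dots,\omega_i\}$ with $Q(Z)=V$, and output the matching that Theorem 7 builds from $Z$.

*Description.* Every order in $Z$ has reach at least $V$. Also $V\le Q(B)$, because either $Z$ contains an ask, whose reach is at most $Q(B)$, or $Z\subseteq B$. Similarly $V\le Q(A)$. So $Z$ is a certificate for $V$.

**Theorem 12.** $\mathsf{TM}$ outputs a fair and locally uniform matching with at most two prices and volume at least $\frac59F$. It uses $O(n\log n)$ arithmetic operations and comparisons.

*Proof.* Sorting and prefix sums give $U$ and all reaches. Only 19 cells meet $[0,2U]$, so $|\Lambda_i|\le38$. This gives the operation count. It remains to bound the volume. We show the following by induction on $i$.

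$(\ast)$ Let $I\subseteq(-\infty,2U]$ be a closed interval of length at least $\eta$. If $I$ contains a subset sum of $q_{\omega_1},\dots,q_{\omega_i}$, then $I$ meets $\Lambda_i$.

The case $i=0$ is immediate. For $i\ge1$, apply the induction hypothesis to $I-q_{\omega_i}$ if the subset uses $\omega_i$, and to $I$ otherwise. In both cases $I$ contains an element $x$ of the set given to $\mathsf{Trim}$. The retained extremes $x^-\le x\le x^+$ of its cell differ by less than $\eta$. So $I$ cannot lie strictly between them, and it contains one of them. This proves $(\ast)$.

If $U\ge\frac59F$, we are done. Otherwise take $Z$ and $C$ from Lemma 10, and let $\omega_i$ be the member of $Z$ with the largest index. The interval $[\frac59F,C]$ contains $Q(Z)$ and has length at least $F/9\ge\eta$. Also $C\le F\le2U$. By $(\ast)$, the interval contains an element of $\Lambda_i$. This element is at most $C$, and hence at most the reach of $\omega_i$. So Step 3 finds $V\ge\frac59F$. □

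### 7.2 A Pseudo-Polynomial Mechanism

**Theorem 13.** A fair and locally uniform matching of volume $F_4\ge\frac23F$ can be computed with a number of operations polynomial in $n$ and $U$.

*Proof.* Try every positive integer $V\le\min\{2U,Q(A),Q(B)\}$ and every set of at most four limit prices. We must assign each order served by the $V$-fill to one of these prices, respecting its limit, so that the allotted bids and asks balance at each price.

Process the orders one at a time, and maintain the set of attainable vectors of imbalances, with one coordinate per price. There are at most $(2V+1)^4$ such vectors. A valid assignment exists exactly when the zero vector is attainable at the end. The largest successful $V$ is $F_4$, and Theorem 8 gives the bound. □

## 8 Hardness Theorems

We now show that neither ratio can be improved unless P = NP.

**Theorem 14.** Fix $\varepsilon>0$. It is NP-hard to find a fair and locally uniform matching of volume

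(a) at least $(\frac59+\varepsilon)F$, when quantities are written in binary, even if all limits lie in $\{0,\dots,5\}$;

(b) at least $(\frac23+\varepsilon)F$, even when quantities are written in unary.

Both reductions use the following construction.

**Definition 15 (Encoded order book).** Let $X$ be a multiset of positive integers, called *items*, with sum $\Sigma$. Let $\tau_1,\dots,\tau_m$ be positive integer *targets* with sum $T$, and let $w_1,\dots,w_m$ be positive integer *weights*. Put $K=2(\Sigma+T+1)+1$. The order book contains:

- for each item, an ask of that quantity with limit 0;
- an ask of quantity $T+1$ and a bid of quantity $\Sigma+1$, both with limit 0;
- for each $i$, an ask $a_i$ of quantity $w_iK$ and a bid $b_i$ of quantity $w_iK+\tau_i$, both with limit $i$.

A collection of targets can be *met* if there are pairwise disjoint sub-multisets of $X$ with these targets as their sums.

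*Description.* We have $Q(A)=Q(B)$. Give $a_i$ and $b_i$ weight $w_i$, and all other orders weight 0. The remainders of all quantities modulo $K$ add up to $K-1$, so any set $Z$ of orders has weight $\lfloor Q(Z)/K\rfloor$.

In a certificate for $V$, the number $v=\lfloor V/K\rfloor$ is therefore the weight of $Z$ plus the weight of the asks in the closed blocks. The condition on reach gives
$$a_i\in Z\ \Rightarrow\ v\le w_i+\dots+w_m,\qquad b_i\in Z\ \Rightarrow\ v\le w_1+\dots+w_i.\tag{4}$$
Similarly, Lemma 4 gives
$$\lfloor U/K\rfloor=\max_i\min\{w_1+\dots+w_i,\ w_i+\dots+w_m\}.\tag{5}$$

**Lemma 16.**

(a) If all targets can be met, then $F=Q(A)>K\sum_iw_i$.

(b) Consider a closed block at a positive price. Let $I$ index its bids $b_i$ and let $J$ index its asks $a_j$. Then $I$ and $J$ are nonempty, $\max J\le\min I$, and $\sum_Iw_i=\sum_Jw_j$. Its other asks are items with sum $\sum_I\tau_i$.

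*Proof.* (a) At price $i$, trade $b_i$ with $a_i$ and the items that meet $\tau_i$. The remaining asks have total quantity $\Sigma+1$ and trade with the remaining bid at price 0. Every order is fully traded, so the matching is fair.

(b) The block cannot contain the bid with limit 0, so $I\neq\emptyset$. Dividing its two equal totals by $K$ and comparing quotients and remainders gives the two equations. In particular $J\ne\emptyset$. The ask of quantity $T+1$ is too large to occur. Finally, the price of the block lies between $\max J$ and $\min I$. □

**Lemma 17.** Let $c\ge0$. Suppose that $V=U$, or that $V$ has a certificate with at most $c$ closed blocks, all at positive prices.

(a) If $w=(2N,\,2N,\,N-1,\,N,\,3N)$ with $N\ge2$, and $c=0$, then $V<(5N+1)K$.

(b) If $m\ge2$ and $w_i=m^2+i$, then each closed block at a positive price consists, for some $i$, of $a_i$, $b_i$ and items with sum $\tau_i$. Moreover, $V<\gamma(m,c)\,m^3K$, where
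$$\gamma(m,c)=\frac{(2m+2+c)(m+1)}{3m^2}+\frac1{m^3}.$$

*Proof.* Let $v=\lfloor V/K\rfloor$.

(a) The sums in (4) and (5) are as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $w_1+\dots+w_i$ | $2N$ | $4N$ | $5N-1$ | $6N-1$ | $9N-1$ |
| $w_i+\dots+w_5$ | $9N-1$ | $7N-1$ | $5N-1$ | $4N$ | $3N$ |

If $V=U$, then $v=5N-1$. Now suppose a certificate has $v>5N$. By (4), the orders of positive weight in $Z$ are among $a_1,a_2,b_4,b_5$. Their weights are multiples of $N$, so $v\ge6N$, and (4) excludes $b_4$. The remaining weights are $2N,2N,3N$, so all three are needed and $v=7N$. This contradicts (4) for $a_2$.

(b) Take $I$ and $J$ from Lemma 16(b). Since $1+\dots+m<m^2$, equality of their weights implies $|I|=|J|$ and $\sum_Ii=\sum_Jj$. As $\max J\le\min I$, they are the same singleton.

Let $w^*=m^2+m$ be the largest weight. Suppose $Z$ contains $\alpha$ of the asks $a_i$ and $\beta$ of the bids $b_i$. Then
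$$v\le(\alpha+\beta+c)w^*,\qquad v\le(m+1-\alpha)w^*,\qquad v\le(m+1-\beta)w^*.$$
For the second inequality, apply (4) to the ask in $Z$ with the largest index, which is at least $\alpha$. If $\alpha=0$, use $V\le Q(B)$ instead. The third inequality is symmetric.

Adding the three gives $3v\le(2m+2+c)w^*$. This also holds for $V=U$, where (5) gives $2v\le(m+1)w^*$. The claim follows from $V<(v+1)K$. □

**Lemma 18.** For every fixed $\delta\in(0,1)$ and $m_0$, it is NP-hard to distinguish the following two cases, given items and $m\ge m_0$ targets written in unary: all targets can be met, or no collection of more than $\delta m$ targets can be met.

We prove the theorem using this lemma, and then prove the lemma.

*Proof of Theorem 14.* We may assume $\varepsilon<1/3$.

(a) We reduce from Subset Sum [6]. Given positive integers $x_1,\dots,x_s$ and a positive target $t$, let $R=1+t+\sum_jx_j$. Use the items $x_jR^i$ for $1\le j\le s$ and $1\le i\le5$, the targets $\tau_i=tR^i$, and the weights of Lemma 17(a).

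If some subset sums to $t$, then all five targets can be met, and $F>(9N-1)K$.

Suppose no subset sums to $t$. A closed block at a positive price would contain items with sum $\sum_{i\in I}tR^i$ for a nonempty $I$. No carries occur in base $R$, so this would give a subset with sum $t$. Hence no such block exists. By Theorem 7, either $F=U$ or $F$ has a certificate without closed blocks. So $F<(5N+1)K$.

Choose the constant $N$ so that $(5N+1)/(9N-1)<\frac59+\varepsilon$. The volume of an approximate solution then distinguishes the two cases.

(b) Apply Lemma 18 with $\delta=\varepsilon$, and use the weights of Lemma 17(b). All quantities are polynomially bounded. If all targets can be met, then $F>m^3K$.

In the other case, disjoint closed blocks at positive prices meet distinct targets, so a certificate has at most $\varepsilon m$ of them. Theorem 7 and Lemma 17(b) give $F<\gamma(m,\varepsilon m)m^3K$. As $m$ grows, $\gamma(m,\varepsilon m)$ tends to $(2+\varepsilon)/3$. So it is below $\frac23+\varepsilon$ once $m_0$ is large enough. □

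*Proof of Lemma 18.* We use the following consequence of the PCP theorem [1] and parallel repetition [15], applied to the bounded occurrence formulas of Feige [4].

> For every $\delta\in(0,1)$ there is a constant $\Delta$ for which the following is NP-hard. The input has $m$ constraints, each on two variables. Each variable has at most $\Delta$ possible values and occurs in at most $\Delta$ constraints. One must distinguish satisfiable inputs from inputs in which every assignment satisfies at most $\delta m$ constraints.

Taking disjoint copies ensures $m\ge m_0$. An *option* is a constraint together with a satisfying assignment to its two variables. As in [5], a *conflict* is an unordered pair of options, from different constraints, that disagree on a shared variable. Number the conflicts $1,\dots,R$. The set $\Gamma_o$ of conflicts containing an option $o$ has size at most $d=2\Delta^3$.

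Let $H=d(R+1)^d$. Define nonnegative integer vectors of length $d+3$ as follows:
$$\begin{aligned}
\text{conflict }e:&\quad(1,\ e,\ \dots,\ e^d,\ 0,\ 0),\\
\text{option }o\text{ of constraint }i:&\quad\Big(H-\sum_{e\in\Gamma_o}1,\ \ H-\sum_{e\in\Gamma_o}e,\ \dots,\ H-\sum_{e\in\Gamma_o}e^d,\ \ 1,\ \ i\Big),\\
\text{target }i:&\quad(H,\ H,\ \dots,\ H,\ 1,\ i).
\end{aligned}$$
Read each vector as an integer in the base equal to one plus the sum of all entries of all vectors. The conflicts and the options are the items. Since $d$ is constant, all these integers are polynomially bounded, and adding items causes no carries.

Suppose some items sum to target $i$. The last two coordinates show that they include exactly one option $o$, and that $o$ belongs to constraint $i$. The conflicts among them then have the same power sums of degrees $0,\dots,d$ as $\Gamma_o$. So there are $|\Gamma_o|\le d$ of them, and by Newton's identities they form the set $\Gamma_o$. Conversely, for each option $o$ of constraint $i$, the items $\{o\}\cup\Gamma_o$ sum to target $i$.

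For options of different constraints, these sets of items are disjoint exactly when the options do not conflict. Hence a collection of targets can be met exactly when the corresponding constraints can be satisfied together. □

The next result needs no complexity assumption.

**Theorem 19.** The infimum of $F_k/F$ over all order books with $F>0$ is $\frac12$ for $k=1$, $\frac59$ for $k=2$, $\frac35$ for $k=3$, and $\frac23$ for every $k\ge4$.

*Proof.* Theorem 8 gives the lower bounds. For $k=1$, take one unit bid and one unit ask at each of the limits 1 and 2.

For $k=2$ and $k\ge4$, use Definition 15 with $m$ items and $m$ targets, all equal to 1. Theorem 7 and Lemmas 16 and 17 give $F_2/F<(5N+1)/(9N-1)$ and $F_k/F<\gamma(m,k-2)$ for the respective weights. Now let $N$ and $m$ grow.

For $k=3$, let $N\ge2$, $m=N+3$, $K=2^{m+2}$ and $w=(N,N,1,\dots,1,N,N)$, with $N-1$ ones. The book consists only of an ask $a_i$ and a bid $b_i$ at each limit $i=1,\dots,m$, both of quantity $w_iK+2^i$. Trading each $a_i$ with $b_i$ shows that $F>(5N-1)K$.

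The remainders modulo $K$ again total less than $K$, so (4) and (5) hold. In particular, $U<3NK$. Comparing remainders shows that a closed block has the same indices on both sides, so it is a single pair $a_i,b_i$.

Suppose a certificate with at most one closed block has $v\ge3N+2$. By (4), $Z\subseteq\{a_1,a_2,b_{m-1},b_m\}$. To reach weight $3N+2$, either $Z$ contains all four of these orders, or it contains three and the closed block has weight $N$. In both cases $v\ge4N$, and $Z$ contains $a_2$ or $b_{m-1}$. But then (4) gives $v\le4N-1$. This contradiction shows that $F_3<(3N+2)K$, and we let $N$ grow. □

In [13], an exchange is checked by comparing its output with a computed optimum. Under local uniformity, even an approximate check of optimality is hard.

**Corollary 20.** Fix $0<\varepsilon<\frac29$. Given an order book with binary quantities and a fair uniform matching on it, it is NP-hard to distinguish whether its volume is at least $(1-\varepsilon)F$ or at most $(\frac59+\varepsilon)F$.

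*Proof.* In the reduction for Theorem 14(a), the output of $\mathsf{UM}$ has volume in $[(5N-1)K,\,5NK)$. Either $F<(5N+1)K$ or $F>(9N-1)K$. Take $N$ large enough. □

## 9 A Mechanism without Fairness

Fairness allows at most one partially traded order on each side. This is what forces the exact equalities used in Section 8. Without it, each block can absorb a small imbalance.

**Theorem 21.**

(a) We have $F\ge L/2$, and the constant is tight.

(b) Computing $L$ is strongly NP-hard.

(c) For every fixed $\varepsilon>0$, a locally uniform matching of volume at least $(1-\varepsilon)L$ can be found in polynomial time, with quantities written in binary.

*Proof.* Part (a) follows from Lemma 4 and Example 1.

For (b), use the books of Theorem 14(b), on which it is NP-hard to decide whether $F=Q(A)$. Since $Q(A)=Q(B)$, a matching of volume $Q(A)$ trades every order fully and is fair. So $L=Q(A)$ if and only if $F=Q(A)$.

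For (c), let $r=\lceil4/\varepsilon\rceil$ and $k=r^2+r$. We first show that $k$ prices suffice for volume $(1-3/r)L$.

Take a locally uniform matching of volume $L$. Keep its blocks of volume above $L/r^2$, of which there are fewer than $r^2$. Scan the other blocks by increasing price and collect them into consecutive bundles, ending a bundle as soon as its volume reaches $L/r$. This gives $g\le r$ bundles, each of volume at most $L/r+L/r^2$, and a remainder of volume below $L/r$.

Cancel all transactions in the bundles and the remainder. For each $j<g$, trade the asks of bundle $j$ with the bids of bundle $j+1$, at the highest price of bundle $j$. Each of these $g-1$ auctions trades at least $L/r$ units, and no order is used twice. If $g\ge1$, the loss in volume is at most
$$\frac Lr+g\Big(\frac Lr+\frac L{r^2}\Big)-(g-1)\frac Lr\le\frac{3L}r.$$
If $g=0$, the loss is at most $L/r$. At most $k$ prices remain.

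The algorithm tries every set of at most $k$ limit prices. It assigns each order to at most one of these prices, respecting its limit. The volume of an assignment is the sum, over the prices, of the smaller of the assigned supply and demand.

Cap every quantity at $2U$, which excludes no matching by Lemma 4. Then round every quantity down to a multiple of $U/(rn)$. The rounding lowers the volume of any assignment by at most $U/r\le L/r$. Each of the at most $2k$ totals now takes at most $2rn^2+1$ values. Dynamic programming over the orders therefore finds a best rounded assignment in $(rn)^{O(k)}$ operations. With the original quantities, this assignment has volume at least $(1-4/r)L\ge(1-\varepsilon)L$. □

## 10 Related Works and Future Direction

The model, the $\mathsf{UM}$ and $\mathsf{Fair}$ procedures, and the uniqueness theorem are due to Natarajan, Sarswat and Singh [13]. Garg, Raja, Sarswat and Singh [7] later streamlined that development. Niu and Parsons [14] studied fair maximum matchings for single unit orders. They describe how pairing competitive orders with less competitive ones on the other side can double the uniform volume, and our two price construction uses this kind of pairing. Garg and Sarswat [8] gave a linear time algorithm for the uniform problem and an $\Omega(n\log n)$ comparison lower bound for the unrestricted one. To our knowledge, volume maximization under local uniformity has not been studied before.

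Other market clearing problems are known to be NP-hard. Kalagnanam, Davenport and Lee [10] consider assignment constraints and indivisible demand. Sandholm and Suri [16] give each trader a separate price and maximize the auctioneer's profit. In our problem, orders are divisible, the two parties to a trade face the same price, and the thresholds come from price-time priority.

Several of our tools are borrowed. The trimming in $\mathsf{TM}$ comes from [12], and the conflict construction comes from [5]. Encoding a packing problem in the digits of small integers is classical [6], and Bosboom et al. [2] use it to obtain a gap for a partition problem. The shift between consecutive bundles in Theorem 21 resembles linear grouping for bin packing [9], and the subsequent rounding follows the standard approach for knapsack [11].

Our mechanisms take the submitted orders as given. It would be useful to understand whether traders gain by splitting their orders under local uniformity. Another direction is to formalize Theorem 7 and the $\mathsf{TM}$ procedure on top of the libraries of [7, 13], which would give a verified program with a verified approximation guarantee.
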